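# Approximately Sparse Generalized Eigenvalue Problem: A Computational Barrier in the Refinement Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse generalized eigenvalue problem (GEP) includes sparse principal component analysis (PCA) and sparse canonical correlation analysis (CCA). It is usually solved by finding a rough initial vector and then refining it, and its known computational barriers concern the first stage. Tan et al. (2018) analyzed the second stage without structural assumptions on the matrix pair, and left approximately sparse eigenvectors open. We determine how far optimal refinement extends.

Let the leading eigenvector satisfy $\|v^*\|_q^q\le R$, let $g$ be the eigengap, and let $\sigma\asymp\sqrt{\log d/n}$. From a warm start, a polynomial-time algorithm attains squared error $R\sigma^{2-q}/g^{\max(1,2-q)}$. For $q\le1$ this is the minimax rate. For $1<q<2$ and a polynomially small eigengap, exhaustive search is more accurate by a power of $n$. Our main result is that, under the planted clique hypothesis, no polynomial-time estimator improves on the algorithm by more than a constant factor. The lower bound holds for Gaussian PCA and CCA, with constant $R$, and with an initial vector that is already consistent.

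## 1 Introduction

Many multivariate methods estimate the leading generalized eigenvector of a symmetric matrix $A\in\mathbb R^{d\times d}$ relative to a positive definite matrix $B$. This is the vector $v^*$ satisfying
$$Av^*=\lambda_1Bv^*,$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the generalized eigenvalues. We normalize $\|v^*\|_2=1$. From $n$ observations one obtains $\hat A=A+E_A$ and $\hat B=B+E_B$. When $d>n$, estimation relies on the sparsity of $v^*$.

Tan et al. (2018) proposed the truncated Rayleigh flow method (Rifle) for refining an initial vector $v_0$. If $v^*$ has $s$ nonzero entries, Rifle reaches the rate $\sqrt{s\log d/n}$. The matrix $A$ need not have low rank, and the remaining eigenvectors need not be sparse. Their discussion asks for a theory of approximate sparsity, for instance in an $\ell_q$ norm with $q<1$.

Their result fits a familiar pattern. Finding an initial vector may be computationally hard, but a local method then attains the minimax rate (Yuan and Zhang, 2013; Cai et al., 2013; Wang et al., 2014; Gao et al., 2017). In this paper, we show that the pattern extends to $\ell_q$ balls with $q\le1$ and breaks down for every $q\in(1,2)$.

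We summarize the results. Suppose that $\|v^*\|_q^q\le R$ and $\lambda_1-\lambda_2\ge g$. Let $\sigma=C_0\sqrt{\log d/n}$ for a fixed large constant $C_0\ge1$, and define
$$\psi=\frac{R\sigma^{2-q}}{g^{\max(1,\,2-q)}},\qquad\qquad \phi=R\Big(\frac\sigma g\Big)^{2-q}+\psi^{2/q}\quad(1<q<2).\tag{1}$$

1. For every $q\in[0,2)$, a polynomial-time algorithm attains squared error $O(\psi)$ from a warm start (Theorem 2). For $q\le1$ this matches the minimax lower bound of Vu and Lei (2012).
2. For $q\in(1,2)$, an exhaustive search attains $O(\phi)$ (Proposition 1). Since $\phi/\psi=g^{q-1}+\psi^{2/q-1}$, it is more accurate whenever $g$ and $\psi$ tend to zero.
3. For $q\in(1,2)$ and polynomially small $g$ and $\psi$, every polynomial-time estimator has squared error $\Omega(\psi)$, assuming that planted clique is hard (Theorem 1).

The third statement is our main result. It matches the first up to a constant, including the power of $\log d$. It applies to Rifle with any polynomial-time tuning rule, and to any efficient replacement for Rifle.

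The closest earlier results are the planted clique reductions for sparse PCA and CCA of Berthet and Rigollet (2013), Wang et al. (2016), Gao et al. (2017), and Brennan and Bresler (2019). Their hard instances are exactly sparse, and the barriers disappear when a warm start is supplied. To our knowledge, Theorem 1 is the first lower bound separating the polynomial-time rate from the minimax rate in these problems when a consistent initial vector is given.

Our result is also related to the computational cost of ill-conditioning in sparse regression (Zhang et al., 2014; Kelner et al., 2024; Buhai et al., 2024; Lin et al., 2026). Here the data are Gaussian with a well-conditioned covariance matrix, and the difficulty comes from the small eigengap.

**Notation:** Let $\|v\|_q^q=\sum_j|v_j|^q$, which counts nonzero entries when $q=0$. For a symmetric matrix $E$, let $\rho(E,k)=\sup\{|x^TEx|:\|x\|_2=1,\|x\|_0\le k\}$. For $K\succeq0$, let $\|x\|_K^2=x^TKx$. The loss is $L(v,v')=\min_\pm\|v\pm v'\|_2^2$, and $\sqrt L$ satisfies the triangle inequality. We write $e_1$ for the first coordinate vector and $1_S$ for the indicator vector of $S$.

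Throughout, $d\ge9$. Let $\mathcal N_k$ be a union of $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min(k,d)$, with $|\mathcal N_k|\le(9d)^k\le d^{2k}$. Positive constants $c,C$ may change from line to line. They depend only on $q$, $C_0$, and the constant $M$ below.

## 2 Approximately Sparse Generalized Eigenvalue Problem and Its Applications

Fix $M\ge5$. For $q\in[0,2)$, $R\ge1$, and $g\in(0,1]$, let $\mathcal P(q,R,g)$ be the set of pairs $(A,B)$ with
$$\|A\|_2\le M,\qquad M^{-1}I\preceq B\preceq MI,\qquad\lambda_1-\lambda_2\ge g,\qquad\|v^*\|_q^q\le R.$$
There is no condition on the rank of $A$ or on the other eigenvectors. We consider two models.

**Example 1. Sparse principal component analysis:** We observe $n$ independent draws from $N(0,\Sigma)$. Here $(A,B)=(\Sigma,I)$ and $(\hat A,\hat B)=(\hat\Sigma,I)$, where $\hat\Sigma$ is the sample second-moment matrix.

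For $q\le1$, Vu and Lei (2012, 2013) studied this model with a general $\Sigma$. In their high-dimensional regime, with eigenvalues of order one, the minimax squared error is of order $R(\sigma/g)^{2-q}$. The range $q<2$ has been studied in the spiked model, where efficient two-stage methods are optimal or nearly optimal once the first stage is accurate (Birnbaum et al., 2013; Ma, 2013; Cai et al., 2013). Kumar et al. (2026) showed that several algorithms designed for the spiked model fail for general $\Sigma$.

**Example 2. Sparse canonical correlation analysis:** We observe $n$ independent copies of a centered Gaussian pair $(X,Y)$ in $\mathbb R^{d/2}\times\mathbb R^{d/2}$. Here
$$A=\begin{pmatrix}0&\Sigma_{xy}\\ \Sigma_{xy}^T&0\end{pmatrix},\qquad B=\begin{pmatrix}\Sigma_x&0\\0&\Sigma_y\end{pmatrix},$$
and $(\hat A,\hat B)$ are the sample versions.

Gao et al. (2015) obtained minimax rates for this model over weak $\ell_q$ balls with $q<2$, using exhaustive search. They require the residual canonical correlations to be at most a small multiple of the leading ones. That condition excludes the small relative eigengaps considered here.

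## 3 Methodology and Algorithm

We now give the two estimators with which the lower bound will be compared. Both use $(q,R,g)$ and a nonrandom unit vector $v_0$ satisfying $|v_0^Tv^*|\ge1/2$. Define
$$K=\lambda_1B-A+g\,v_0v_0^T,\qquad u=v^*/(v_0^Tv^*).$$
Then $Ku=gv_0$, so it suffices to solve a noisy linear system. We will use
$$\hat K_\lambda=\lambda\hat B-\hat A+g\,v_0v_0^T,\qquad\hat Q(z)=\frac{z^T\hat Az}{z^T\hat Bz},\qquad\mathcal Z(r)=\{z:\|z\|_2\le2,\ \|z\|_1\le4gr/\sigma\}.$$
If a step of either algorithm cannot be carried out, the algorithm returns $v_0$.

### 3.1 A Polynomial-Time Refinement

Let $\zeta=20(M^2+2)\sigma$ and consider
$$F_\lambda(z)=\tfrac12z^T\hat K_\lambda z-gv_0^Tz+\zeta\|z\|_1.$$
This function may be nonconvex. As in Loh and Wainwright (2015), it is enough to find an approximately stationary point. We measure stationarity by
$$G_\lambda(z)=\max_{z'\in\mathcal Z(\sqrt\psi)}\big\{(\hat K_\lambda z-gv_0)^T(z-z')+\zeta\|z\|_1-\zeta\|z'\|_1\big\}.\tag{2}$$

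> **Algorithm 1. Penalized refinement**
>
> 1. For each $\lambda$ in a grid of mesh $g\sqrt\psi$ on $[-M^2,M^2]$, find $z_\lambda\in\mathcal Z(\sqrt\psi)$ with $G_\lambda(z_\lambda)\le g\psi$.
> 2. Set $\hat\lambda=\max\{\hat Q(z_\lambda):\|z_\lambda\|_2\ge1/2\}$.
> 3. Find $z_{\hat\lambda}$ as in Step 1 and output $z_{\hat\lambda}/\|z_{\hat\lambda}\|_2$.

Step 1 can be carried out by the Frank–Wolfe method (see Lacoste-Julien, 2016). Put $\Lambda=1+\|\hat K_\lambda\|_2$ and start at $z=0$. While $G=G_\lambda(z)>g\psi$, solve the convex program (2) for $z'$ and move to $z+a(z'-z)$, where $a=\min\{1,G/(16\Lambda)\}$.

Since $\|z'-z\|_2\le4$, each move lowers $F_\lambda$ by at least $aG-8a^2\Lambda\ge\min\{G/2,G^2/(32\Lambda)\}$. Also, $F_\lambda\ge-2\Lambda$ on the feasible set. For $\psi\le1$, at most $64\Lambda^2/(g\psi)^2$ moves are therefore needed. As $g\psi\ge\sigma^2\ge1/n$, the running time is polynomial in $n$, $d$, and $\Lambda$.

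### 3.2 An Exhaustive Search

The second estimator is for $1<q<2$. It tests the equation $Ku=gv_0$ separately in exponentially many directions. The test vectors adapt the debiasing construction of Javanmard and Montanari (2014); see also Janková and van de Geer (2021) for sparse PCA.

Split the sample to obtain independent pairs $(\hat A_i,\hat B_i)$, $i=1,2$. Let $k=\lceil g^2\phi/\sigma^2\rceil$. The constants $c_1$ and $C_1$ are fixed in Appendix C.

> **Algorithm 2. Exhaustive refinement**
>
> 1. Using the first pair, set $\hat\lambda=\max\{\hat Q(z):z\in\mathcal Z(\sqrt\phi),\ \|z\|_2\ge1/2\}$. Put $\hat K_i=\hat\lambda\hat B_i-\hat A_i+gv_0v_0^T$.
> 2. For each $x\in\mathcal N_k$, use only the first pair to select $m=m_x$ satisfying
> $$\|m\|_2\le8M/g,\qquad\|m\|_1\le c_1/\sigma,\tag{3}$$
> $$m^T\hat K_1m\le C_1/g,\qquad|w^T(\hat K_1m-x)|\le C_1(\sigma/g)\|w\|_1+\|w\|_2/8\ \text{ for all }w.\tag{4}$$
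> 3. Let $\hat z$ minimize $\mathcal T(z)=\max_{x\in\mathcal N_k}|m_x^T(\hat K_2z-gv_0)|$ over $z\in\mathcal Z(\sqrt\phi)$ with $\|z\|_q^q\le4R$. Output $\hat z/\|\hat z\|_2$.

## 4 Theoretical Results

Let $\mathcal G(N)$ be the random graph on $N$ vertices with edge probability $1/2$. Let $\mathcal G(N,J)$ be obtained from it by adding a clique on a uniformly random set of $J$ vertices. We use the following form of the planted clique hypothesis, as in Gao et al. (2017).

**Assumption 1.** If $\limsup_N\log J(N)/\log N<1/2$, then every randomized polynomial-time test of $\mathcal G(N)$ against $\mathcal G(N,J)$ satisfies $\liminf_N(\text{type I error}+\text{type II error})\ge2/3$.

As is customary for reductions to Gaussian models, algorithms operate on real numbers and can draw Gaussian and uniform variables.

**Theorem 1.** *Fix $q\in(1,2)$, $\alpha\ge0$, and $\beta>0$ with $\alpha+\beta<1-q/2$. Let*
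$$R=4n^\alpha,\qquad g=n^{-\beta},\qquad d=2n^5.$$
*Consider Example 1 with $v_0=e_1$, or Example 2 with $v_0=(e_1,e_1)/\sqrt2$. Under Assumption 1, there is a constant $c>0$ such that every randomized polynomial-time estimator $\hat v$ satisfies*
$$\liminf_{n\to\infty}\ \sup\ \mathbb P\Big\{L(\hat v,v^*)\ge c\,\frac{R\sigma^{2-q}}g\Big\}\ge\frac13.$$
*The supremum is over the distributions in the example for which $(A,B)\in\mathcal P(q,R,g)$ and $L(v_0,v^*)\le\psi$.*

The condition on $\alpha+\beta$ says that $\psi$ decays polynomially, so $v_0$ is consistent. If $\alpha+2\beta<1-q/2$, then $\psi=o(g)$. The initial loss is then of smaller order than the tolerance, of order $g$, in the initialization condition of Tan et al. (2018).

We describe the hard instance informally. Coordinate 1 has the largest variance. It is weakly correlated with a hidden set $T$ of about $R\sigma^{-q}$ coordinates of low variance. By itself, this correlation moves the leading eigenvector by a squared distance of order $R\sigma^{2-q}$.

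The set $T$ is also correlated with a hidden set $S$ of coordinates whose variance is within $O(g)$ of the largest. This second link amplifies the squared displacement by $1/g$. The displacement is spread over all of $S$, so it uses almost none of the $\ell_q$ budget when $q>1$. The block $S\times T$ of the covariance matrix is visible to an exhaustive search, but detecting it efficiently would solve planted clique.

### 4.1 Theoretical Results for the Two Estimators

The upper bounds use only a tail condition on the errors.

**Assumption 2.** The matrices $E_A$ and $E_B$ are symmetric. For each $E\in\{E_A,E_B\}$, all unit vectors $x,y$, and all integers $1\le k\le4\sigma^{-2}$,
$$\mathbb P\{|x^TEy|>\sigma\sqrt k/2\}\le d^{-4k}.$$

Since $\rho(E,k)\le2\max_{x\in\mathcal N_k}|x^TEx|$, a union bound shows that
$$\max\{\rho(E_A,k),\rho(E_B,k)\}\le\sigma\sqrt k\quad\text{for all }1\le k\le4\sigma^{-2}\tag{5}$$
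holds with probability at least $1-3d^{-2}$.

**Theorem 2.** *Let $q\in[0,2)$, $(A,B)\in\mathcal P(q,R,g)$, and $|v_0^Tv^*|\ge1/2$. Suppose that $\psi$ is at most a sufficiently small constant. On the event (5), Algorithm 1 runs in time polynomial in $n$ and $d$, and its output satisfies $L(\hat v,v^*)\le C\psi$.*

The next proposition shows that the limit in Theorem 1 is not information-theoretic.

**Proposition 1.** *Let $q\in(1,2)$, $(A,B)\in\mathcal P(q,R,g)$, and $|v_0^Tv^*|\ge1/2$. Suppose that both halves of the sample satisfy Assumption 2 and that $\phi$ is at most a sufficiently small constant. With probability at least $1-8d^{-2}$, the output of Algorithm 2 satisfies $L(\hat v,v^*)\le C\phi$.*

The general error bound of Tan et al. (2018, Corollary 1) depends on the noise only through $\rho(E_A,k)$ and $\rho(E_B,k)$. For bounds of this kind, $\psi$ is optimal without any complexity assumption.

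**Proposition 2.** *Let $q\in(1,2)$, $R\ge4$, $g\le1/4$, and $d\ge\sigma^{-2}$. Suppose that $\psi$ is at most a sufficiently small constant. There are pairs $(A_0,I),(A_1,I)\in\mathcal P(q,R,g)$, with leading eigenvectors $e_1$ and $v^*$, such that*
$$\rho(A_1-A_0,k)\le\sigma\sqrt k\ \text{ for all }k,\qquad c\psi\le L(e_1,v^*)\le\psi.$$

The input $(\hat A,\hat B,v_0)=(A_0,I,e_1)$ satisfies (5) for both pairs. Any output therefore has loss at least $c\psi/4$ for one of them.

### 4.2 Applications to Sparse PCA and Sparse CCA

In Examples 1 and 2, $x^TEy$ is an average of independent centered variables with sub-exponential norm $O(M)$. Bernstein's inequality gives Assumption 2, for the full sample and for each half, once $C_0$ is large enough in terms of $M$. Combining Theorems 1 and 2 with Proposition 1 gives the following corollary.

**Corollary 1.** *Under the conditions of Theorem 1, the optimal squared error of polynomial-time estimators with a warm start is of order*
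$$\frac Rg\Big(\frac{\log d}n\Big)^{1-q/2}$$
*in both sparse PCA and sparse CCA. It exceeds the minimax squared error by a factor of at least $c\min\{g^{1-q},\psi^{1-2/q}\}$, which grows as a power of $n$.*

For example, take $q=3/2$, $R=4$, and $g=n^{-1/8}$. Up to logarithms, the best polynomial-time squared error is $n^{-1/8}$, while Algorithm 2 attains $n^{-1/6}$.

For $q\le1$, the rate $\psi=R(\sigma/g)^{2-q}$ is the minimax rate quoted after Example 1. The same is true, up to constants, for every $q<2$ if $g$ is bounded below, by the lower bounds for the spiked model. The separation thus requires both $q>1$ and a vanishing eigengap.

## 5 Discussion

We have identified the range of approximate sparsity in which efficient refinement is statistically optimal without structural assumptions. It includes the range $q<1$ suggested by Tan et al. (2018) and, under the planted clique hypothesis, ends at $q=1$. Beyond that point, improving the first stage cannot recover the minimax rate in polynomial time.

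Several questions remain. Both algorithms use the parameters of the class, and we have not studied adaptation. The dimension $d=2n^5$ was chosen for a short proof and has not been optimized. Finally, the hard instance has many eigenvalues near $\lambda_1$. It therefore does not cover Fisher's discriminant analysis with a bounded number of classes, where $A$ has bounded rank.

## References

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *Ann. Statist.* 41.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. *COLT*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

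Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Brennan, M., Bresler, G. and Huleihel, W. (2019). Universality of computational lower bounds for submatrix detection. *COLT*.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. *Ann. Statist.* 41.

Gao, C., Ma, Z., Ren, Z. and Zhou, H. H. (2015). Minimax estimation in sparse canonical correlation analysis. *Ann. Statist.* 43.

Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *Ann. Statist.* 45.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

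Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Janková, J. and van de Geer, S. (2021). De-biased sparse PCA: Inference for eigenstructure of large covariance matrices. *IEEE Trans. Inform. Theory* 67.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

Lacoste-Julien, S. (2016). Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

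Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* 40.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16.

Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. *Ann. Statist.* 41.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Tan, K. M., Wang, Z., Liu, H. and Zhang, T. (2018). Sparse generalized eigenvalue problem: Optimal statistical rates via truncated Rayleigh flow. *J. R. Stat. Soc. B* 80. arXiv:1604.08697.

Vu, V. Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.

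Wang, T., Berthet, Q. and Samworth, R. J. (2016). Statistical and computational trade-offs in estimation of sparse principal components. *Ann. Statist.* 44.

Wang, Z., Lu, H. and Liu, H. (2014). Tighten after relax: Minimax-optimal sparse PCA in polynomial time. *NeurIPS*.

Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *J. Mach. Learn. Res.* 14.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## Appendix A: Proof of Theorem 1

We first define the hard distributions and state their spectral properties. We then generate samples from them using a planted clique instance. All lemmas are proved in Appendix D.

Partition the coordinates as $\{1\}\cup U\cup V$, and let $S\subseteq U$ and $T\subseteq V$. For independent standard normal variables $X_i$ and $Z_j$, define
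$$\xi_1=\sqrt3X_1,\qquad\xi_i=\sqrt{3-2g_0}\,X_i\quad(i\in U),\qquad\xi_j=Z_j+1\{j\in T\}\Big(\theta_1X_1+\theta_2\sum_{i\in S}X_i\Big)\quad(j\in V),\tag{6}$$
where $\theta_1,\theta_2>0$ and $0<g_0\le1/4$. Let $\Sigma$ be the covariance matrix of $\xi$, and put
$$\epsilon_1=\theta_1^2|T|,\qquad\epsilon_2=\theta_2^2|S||T|.$$
If $T$ is empty, then $\Sigma$ is diagonal, with leading eigenvector $e_1$ and eigengap at least $2g_0$.

**Lemma 1.** *Suppose that $0<\epsilon_1\le g_0/3$ and $g_0/10\le\epsilon_2\le g_0/3$. Then $\|\Sigma\|_2\le4$, and deleting the first row and column leaves a matrix with eigenvalues at most $3-g_0$. The eigengap of $\Sigma$ is at least $g_0$, and its leading unit eigenvector $v$ satisfies*
$$\frac{\epsilon_1}{216g_0}\le L(e_1,v)\le\frac{4\epsilon_1}{g_0},\qquad\|v\|_q^q\le1+|S|^{1-q/2}\Big(\frac{\epsilon_1}{g_0}\Big)^{q/2}+3|T|\theta_1^q.$$

**Choice of parameters:** Take $n$ large. Let $D=d$ for PCA and $D=d/2$ for CCA. Set
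$$g_0=25g,\qquad\mu_1=\sqrt{(\log n)/2},\qquad\mu_2=(40\log n)^{-1/2},\qquad\theta_i=\frac{\mu_i}{3\sqrt n},$$
$$J=\lfloor R\theta_1^{-q}/24\rfloor,\qquad N=\lceil n^{2\alpha+q+\beta/2}\rceil,\qquad\bar s=\frac{g_0}{4\theta_2^2J}.$$
Given a graph on $N$ vertices, let $U$ be a fixed set of $\lfloor N\bar s/J\rfloor$ vertices. Then
$$J=n^{\alpha+q/2+o(1)},\qquad\bar s=n^{1-\beta-\alpha-q/2+o(1)},\qquad|U|=n^{1-\beta/2+o(1)}.$$
It follows that $\bar s\to\infty$, $\bar s=o(J)$, $|U|+1\le n\le N\le n^2$, and $\lim\log J/\log N<1/2$. The map $n\mapsto N$ is injective for large $n$, so Assumption 1 applies along this sequence.

Under $\mathcal G(N)$, put $S=T=\emptyset$. Under $\mathcal G(N,J)$, let $S$ and $T$ be the clique vertices inside and outside $U$. In the latter case, $|S|$ is hypergeometric with mean $(1+o(1))\bar s$. By Chebyshev's inequality, with probability $1-o(1)$,
$$|S|=(1+o(1))\bar s,\qquad|T|=(1-o(1))J.\tag{7}$$
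We condition on the clique and assume (7). Below, "close" means within $o(1)$ in total variation, uniformly over the conditioning.

**Step 1: Making the entries Gaussian.** We use the device of Ma and Wu (2015) and Brennan et al. (2018). Let $P_1$ be $N(\mu_2,1)$ conditioned on $(-\infty,1/(2\mu_2)]$. The discarded probability is at most
$$\exp\{-(1/(2\mu_2)-\mu_2)^2/2\}\le2n^{-5}.$$
The density of $P_1$ relative to $N(0,1)$ is at most $e^{1/2}/(1-2n^{-5})\le2$. Hence $P_0=2N(0,1)-P_1$ is a probability measure. Both measures can be sampled by rejection with acceptance probability at least $1/2$.

In the $U\times U^c$ block of the adjacency matrix, replace each entry $b\in\{0,1\}$ by an independent draw from $P_b$. Entries outside $S\times T$ become exactly $N(0,1)$. Since $|S||T|\le n^2$, the resulting matrix is close to $\mu_21_S1_T^T$ plus a standard Gaussian matrix. We replace it by this ideal version in the analysis.

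**Step 2: Adding the first row.** We need a row whose mean is $\mu_1$ on the unknown set $T$ and zero elsewhere. Append a row, labeled 1, whose entries are all independent $N(\mu_1,1)$. Next append standard Gaussian columns until there are $D-1-|U|$ columns, and permute the columns uniformly at random. Call the result $W$ and its column set $V$. A related use of random embedding appears in Brennan et al. (2019).

Condition also on the new positions of the clique columns, which we still call $T$. In the columns outside $T$, the rows in $U$ are standard Gaussian and independent of the permutation. The first row in these columns has law $N(\mu_11_H,I)$, where $H$ is a uniformly random set of a fixed size at most $n^2$ among at least $n^5/2$ columns.

We compare this mixture with $N(0,I)$ by the second-moment calculation of Ingster (1997). If $H'$ is an independent copy of $H$, the chi-square divergence is
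$$\mathbb E\exp(\mu_1^2|H\cap H'|)-1\le(1+2n^{-3}e^{\mu_1^2})^{n^2}-1=O(n^{-1/2}).$$
The inequality uses the fact that the moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Thus $W$ is close to
$$(\mu_1e_1+\mu_21_S)1_T^T+G,\tag{8}$$
where $G$ is a standard Gaussian matrix.

**Step 3: Generating the sample.** Draw independent standard Gaussian matrices $X\in\mathbb R^{n\times(1+|U|)}$ and $G'\in\mathbb R^{n\times|V|}$. We have $\|X\|_2\le3\sqrt n$ with probability at least $1-e^{-n/2}$. If this fails, the test gives an arbitrary answer. Otherwise, set
$$Y=\frac{XW}{3\sqrt n}+\Big(I-\frac{XX^T}{9n}\Big)^{1/2}G'.$$
The second term restores the identity covariance, as in the Bernoulli rotations of Brennan and Bresler (2020).

Suppose that $W$ has the law (8). Conditionally on $X$, the columns of $Y$ are independent Gaussian vectors with covariance $XX^T/(9n)+I-XX^T/(9n)=I$. The conditional mean of $Y$ is $X(\theta_1e_1+\theta_21_S)1_T^T$. Multiply the first column of $X$ by $\sqrt3$ and its other columns by $\sqrt{3-2g_0}$, and append $Y$. The rows of the resulting matrix are jointly close to $n$ independent copies of $\xi$ in (6).

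For PCA, these rows are the sample. For CCA, replace each row $\xi$ by $(\xi+\eta,\xi+\eta')$, where $\eta$ and $\eta'$ are independent standard Gaussian vectors. Then $\Sigma_{xy}=\Sigma$ and $\Sigma_x=\Sigma_y=\Sigma+I$.

**Step 4: Membership in the parameter class.** In the planted case, $\theta_1\asymp\sigma$ and $\theta_1\le\sigma$. Hence (7) gives
$$c\psi\le\epsilon_1/g_0\le\psi/600,\qquad\epsilon_2=(1+o(1))g_0/4.$$
Lemma 1 applies and yields $4c_*\psi\le L(e_1,v)\le\psi$ for a constant $c_*>0$.

Moreover, $|S|\epsilon_1/g_0=(\epsilon_2/g_0)(\mu_1/\mu_2)^2=O(\log^2n)$. Since $q>1$ and $\psi$ decays polynomially,
$$|S|^{1-q/2}(\epsilon_1/g_0)^{q/2}=(|S|\epsilon_1/g_0)^{1-q/2}(\epsilon_1/g_0)^{q-1}=o(1).$$
Therefore $\|v\|_q^q\le1+o(1)+R/8\le R/2$. In the null case, $v=e_1$. In both cases $(\Sigma,I)\in\mathcal P(q,R,g)$.

For CCA, we have $\|A\|_2\le4$ and $I\preceq B\preceq5I$. The generalized eigenvalues are $\pm\lambda/(1+\lambda)$, where $\lambda$ ranges over the eigenvalues of $\Sigma$. The derivative of $\lambda/(1+\lambda)$ is at least $1/25$ on $[0,4]$, so the eigengap is at least $g_0/25=g$. The leading eigenvector is $v^*=(v,v)/\sqrt2$. It satisfies $\|v^*\|_q^q\le2\|v\|_q^q\le R$ and $L(v_0,v^*)=L(e_1,v)$.

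**Step 5: The test.** Apply $\hat v$ to the generated sample, and declare a clique if $L(\hat v,v_0)\ge c_*\psi$. This takes time polynomial in $N$.

In the null case $v^*=v_0$, and in the planted case $L(v_0,v^*)\ge4c_*\psi$. By the triangle inequality, an error in either case implies $L(\hat v,v^*)\ge c_*\psi$. Let $\pi_n$ be the supremum in Theorem 1 with $c=c_*$. The two error probabilities sum to at most $2\pi_n+o(1)$. Assumption 1 now gives $\liminf_n\pi_n\ge1/3$. $\square$

## Appendix B: Proof of Theorem 2

We start with two lemmas. The first extends (5) to all vectors, in the spirit of Loh and Wainwright (2012). The second collects properties of $K$, $u$, and the Rayleigh quotient. Note that either $\psi\le1$ or $\phi\le1$ implies $\sigma\le1$.

**Lemma 2.** *Suppose that $\sigma\le1$ and (5) holds. For $E\in\{E_A,E_B\}$ and all $x,y$,*
$$|x^TEy|\le6\sigma(\|x\|_1\|y\|_2+\|x\|_2\|y\|_1)+2\sigma^2\|x\|_1\|y\|_1.$$

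**Lemma 3.** *Let $(A,B)\in\mathcal P(q,R,g)$ and $|v_0^Tv^*|\ge1/2$.*

*(a) We have $1\le\|u\|_2\le2$, $\|u\|_q^q\le4R$, and $\frac g{8M}I\preceq K\preceq CI$.*

*(b) Suppose that $\sigma\le1$, (5) holds, and $r$ is at most a sufficiently small constant. Every $z\in\mathcal Z(r)$ with $\|z\|_2\ge1/2$ satisfies*
$$\lambda_1-C\|z-u\|_K^2-Cgr\le\hat Q(z)\le\lambda_1+Cgr.$$

**A feasible approximation to $u$:** We claim that $u=p+t$, where $p\in\mathcal Z(\sqrt\psi)$, $\|t\|_2^2\le4g\psi$, and
$$\sigma\sum_j\min(|w_j|,|p_j|)\le2g\sqrt\psi\,\|w\|_2+4g\psi\quad\text{for all }w.\tag{9}$$

If $q>1$, let $p$ retain the entries of $u$ larger than $\sigma$ in magnitude. Then $\|p\|_1\le4R\sigma^{1-q}=4g\psi/\sigma$ and $\|t\|_2^2\le4R\sigma^{2-q}=4g\psi$. This proves the claim.

If $q\le1$, take $p=u$. Hölder's inequality gives $\|v^*\|_1\le R^{1/(2-q)}$, so $\sigma\|p\|_1/g\le2\psi^{1/(2-q)}\le2\sqrt\psi$. At most $4R(g/\sigma)^q=4g^2\psi/\sigma^2$ entries of $u$ exceed $\sigma/g$ in magnitude. The other entries have $\ell_1$ norm at most $4R(\sigma/g)^{1-q}=4g\psi/\sigma$. Applying Cauchy–Schwarz on the first group gives (9).

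**Error of an approximately stationary point:** Let $|\lambda|\le M^2+1$, $z=z_\lambda$, and $w=z-p$. Since $Ku=gv_0$,
$$\hat K_\lambda z-gv_0=Kw-Kt+(\lambda-\lambda_1)Bz+(\lambda E_B-E_A)z.$$
We have $\|z\|_2\le2$ and $\sigma\|z\|_1\le4g\sqrt\psi\le4$. Lemma 2 therefore gives
$$|w^T(\lambda E_B-E_A)z|\le\zeta\|w\|_1+Cg\sqrt\psi\,\|w\|_2.$$
Taking $z'=p$ in (2) and using $G_\lambda(z)\le g\psi$, we obtain
$$\|w\|_K^2\le w^TKt+C(|\lambda-\lambda_1|+g\sqrt\psi)\|w\|_2+\zeta(\|w\|_1+\|p\|_1-\|p+w\|_1)+g\psi.$$
Now $|w_j|+|p_j|-|p_j+w_j|\le2\min(|w_j|,|p_j|)$ and $w^TKt\le\|w\|_K^2/2+C\|t\|_2^2$. Together with (9), these imply
$$\|w\|_K^2\le Cg\psi+C(|\lambda-\lambda_1|+g\sqrt\psi)\|w\|_2.$$
Using $\|w\|_2^2\le8M\|w\|_K^2/g$ and $z-u=w-t$, we conclude that
$$\|z_\lambda-u\|_K^2\le Cg\psi+C(\lambda-\lambda_1)^2/g.\tag{10}$$

**Combining the results:** Since $|\lambda_1|\le M^2$, some grid point is within $g\sqrt\psi$ of $\lambda_1$. At that point, (10) gives $\|z_\lambda-u\|_K^2\le Cg\psi$. In particular, $\|z_\lambda\|_2\ge1-C\sqrt\psi\ge1/2$.

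Apply the lower bound of Lemma 3(b) at this point, and its upper bound to every candidate in Step 2 of Algorithm 1. This gives $|\hat\lambda-\lambda_1|\le Cg\sqrt\psi$, and hence $|\hat\lambda|\le M^2+1$. A second application of (10) gives $\|z_{\hat\lambda}-u\|_2^2\le C\psi$. The error bound follows from
$$\big\|z/\|z\|_2-u/\|u\|_2\big\|_2\le2\|z-u\|_2/\|u\|_2.\tag{11}$$

Finally, (5) bounds every entry of $E_A$ and $E_B$ by $\sqrt2\sigma$. Thus $\Lambda\le Cd$, and the running time bound in Section 3.1 is polynomial in $n$ and $d$. $\square$

## Appendix C: Proof of Proposition 1

We work on the event that (5) holds for both halves. Since $\phi\le1$, we have $\sigma\le g$ and $g^2\phi/\sigma^2\ge R(g/\sigma)^q\ge1$. Consequently,
$$R(g/\sigma)^q\le k\le2g^2\phi/\sigma^2\le4\sigma^{-2}.\tag{12}$$

Write $u=p+t$, where $p$ now retains the entries larger than $a=\sigma\psi^{1/q}$ in magnitude. Since $Ra^{-q}=g/\sigma^2$,
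$$\|p\|_1\le4Ra^{1-q}\le4g\sqrt\phi/\sigma,\qquad\|t\|_2^2\le4Ra^{2-q}\le4g\phi.$$
Thus $p$ is feasible in Steps 1 and 3 of Algorithm 2. Lemma 3(b) gives $|\hat\lambda-\lambda_1|\le Cg\sqrt\phi$.

**Existence of the test vectors:** Let $m$ satisfy (3) with $c_1\le1$. By Lemma 2, for $i=1,2$ and all $w$,
$$|m^T(\hat K_i-K)w|\le C(\sigma/g)\|w\|_1+C(c_1+\sqrt\phi)\|w\|_2,$$
where $C$ does not depend on $c_1$. Fix $c_1$ small enough, and require $\phi$ to be small enough, that
$$|m^T(\hat K_i-K)w|\le C(\sigma/g)\|w\|_1+\|w\|_2/8.\tag{13}$$
Taking $w=m$ also gives $|m^T(\hat K_i-K)m|\le C/g$.

For $x\in\mathcal N_k$, let $m^*$ minimize $\frac12m^TKm-x^Tm+\tau\|m\|_1$, where $\tau=8M\sigma/(c_1g)$. The optimality conditions give
$$\|Km^*-x\|_\infty\le\tau,\qquad\|m^*\|_K^2+\tau\|m^*\|_1=x^Tm^*\le\|m^*\|_2.$$
By Lemma 3(a), $m^*$ satisfies (3) and $\|m^*\|_K^2\le8M/g$. By (13), it also satisfies (4) for a sufficiently large constant $C_1$. Step 2 is therefore feasible. Moreover, (4) and (13) show that every selected vector has $\|m_x\|_K^2\le C/g$.

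**Upper bound for $\mathcal T(p)$:** Let $E_A'$ and $E_B'$ be the errors in the second half. Then
$$\hat K_2p-gv_0=-Kt+(\hat\lambda-\lambda_1)Bp+(\hat\lambda E_B'-E_A')p.$$
For the first two terms,
$$|m_x^TKt|\le\|m_x\|_K\|t\|_K\le C\sqrt\phi,\qquad|(\hat\lambda-\lambda_1)m_x^TBp|\le C\sqrt\phi.$$
The vectors $m_x$ and $p$ are independent of the second half. By Assumption 2, (12), and a union bound over $\mathcal N_k$,
$$\max_x|m_x^T(\hat\lambda E_B'-E_A')p|\le C\sigma\sqrt k/g\le C\sqrt\phi$$
outside an event of probability at most $2d^{-2k}$. Hence $\mathcal T(\hat z)\le\mathcal T(p)\le C\sqrt\phi$.

**Combining the results:** Put $w=\hat z-p$. Then $|m_x^T\hat K_2w|\le\mathcal T(\hat z)+\mathcal T(p)\le C\sqrt\phi$ and $\|w\|_1\le8g\sqrt\phi/\sigma$. Using (4) once and (13) twice,
$$|x^Tw|\le|m_x^T\hat K_2w|+C(\sigma/g)\|w\|_1+\tfrac38\|w\|_2\le C\sqrt\phi+\tfrac38\|w\|_2.$$

The $k$ largest entries of $w$ have Euclidean norm at most $\frac43\max_{x\in\mathcal N_k}|x^Tw|$. The other entries have magnitude at most $k^{-1/q}\|w\|_q$. Since $\|w\|_q\le2(4R)^{1/q}$, (12) bounds their squared norm by
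$$k^{1-2/q}\|w\|_q^2\le CR(\sigma/g)^{2-q}\le C\phi.$$
It follows that $\|w\|_2\le C\sqrt\phi+\|w\|_2/2$. Therefore $\|\hat z-u\|_2\le C\sqrt\phi$, and (11) completes the proof. The total failure probability is at most $6d^{-2}+2d^{-2k}\le8d^{-2}$. $\square$

## Appendix D: Proof of Technical Lemmas

### D.1 Proof of Lemma 1

The span of $e_1$, $1_S/\sqrt{|S|}$, and $1_T/\sqrt{|T|}$ is invariant under $\Sigma$. On its orthogonal complement, the eigenvalues belong to $\{3-2g_0,1\}$. On the span, $\Sigma$ is represented by
$$\begin{pmatrix}3&0&a\\0&3-2g_0&b\\a&b&1+\epsilon_1+\epsilon_2\end{pmatrix},\qquad a=\sqrt{3\epsilon_1},\quad b=\sqrt{(3-2g_0)\epsilon_2}.$$
We have $g_0/4\le b^2\le g_0$ and $2-g_0-\epsilon_1-\epsilon_2\ge1$. Hence the lower right $2\times2$ block is at most $(3-g_0)I$, which proves the claim about the submatrix. By interlacing, the second eigenvalue of $\Sigma$ is at most $3-g_0$.

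The first eigenvalue is $3+\delta$ for some $\delta\ge0$, and its eigenvector has a nonzero first coordinate. Write this eigenvector as $(1,y,z)$ in the basis above. Then
$$\delta=az,\qquad(\delta+2g_0)y=bz,\qquad(2+\delta-\epsilon_1-\epsilon_2)z=a+by.$$
Since $a>0$, these equations exclude $z=0$. Thus $\delta>0$ and
$$\frac{a^2}\delta=2+\delta-\epsilon_1-\epsilon_2-\frac{b^2}{\delta+2g_0}.$$
The right side is at least $2-1/6-1/2\ge1$, so $\delta\le3\epsilon_1\le g_0$. The right side is then at most 3, so $\delta\ge\epsilon_1$. In particular, $\|\Sigma\|_2\le4$, and
$$\frac{\epsilon_1}3\le z^2\le3\epsilon_1,\qquad\frac{\epsilon_1}{108g_0}\le y^2\le\frac{\epsilon_1}{g_0}.$$

The loss $L(e_1,v)$ lies between $(y^2+z^2)/(1+y^2+z^2)$ and twice this quantity. Since $y^2+z^2\le2\epsilon_1/g_0\le1$, the bounds on the loss follow. Finally, normalizing $(1,y,z)$ only decreases its entries, so
$$\|v\|_q^q\le1+|S|^{1-q/2}|y|^q+|T|^{1-q/2}|z|^q.$$
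Substituting the upper bounds for $y^2$ and $z^2$ proves the last claim. $\square$

### D.2 Proof of Lemma 2

Let $\ell=\lceil\sigma^{-2}\rceil$, so that $2\ell\le4\sigma^{-2}$. If the supports of two vectors have a union of size $k\le2\ell$, then (5) bounds their bilinear form by $\sigma\sqrt k$ times the product of their Euclidean norms.

First suppose that $x$ and $y$ are $\ell$-sparse. Let $x^{(i)}$ retain the entries of $x$ whose magnitudes have ranks $2^i,\dots,2^{i+1}-1$, and define $y^{(i)}$ in the same way. Writing $|x|_{(j)}$ for the $j$th largest magnitude, we have
$$\sum_{i\ge0}2^{i/2}\|x^{(i)}\|_2\le\sum_{i\ge0}2^i|x|_{(2^i)}\le2\|x\|_1.$$
Decompose
$$x^TEy=\sum_i(x^{(i)})^TE\sum_{j\le i}y^{(j)}+\sum_i\Big(\sum_{j<i}x^{(j)}\Big)^TEy^{(i)}.$$
Each $i$th term involves at most $\min(2^{i+2},2\ell)$ coordinates. Therefore
$$|x^TEy|\le4\sigma(\|x\|_1\|y\|_2+\|x\|_2\|y\|_1).$$

For general $x$ and $y$, split each vector into blocks of $\ell$ entries in decreasing order of magnitude. The Euclidean norms of the blocks of $x$ after the first sum to at most $\|x\|_1/\sqrt\ell\le\sigma\|x\|_1$, and likewise for $y$. Apply the preceding bound to the two first blocks. For every other pair of blocks, use $\rho(E,2\ell)\le2$. These other pairs contribute at most
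$$2\sigma(\|x\|_1\|y\|_2+\|x\|_2\|y\|_1)+2\sigma^2\|x\|_1\|y\|_1.\qquad\square$$

### D.3 Proof of Lemma 3

The bounds on $u$ follow from $1/2\le|v_0^Tv^*|\le1$. Let $H=\lambda_1B-A$. Write any $z$ as $z=av^*+z'$ with $(v^*)^TBz'=0$. Then
$$z^THz\ge g\,(z')^TBz'\ge(g/M)\|z'\|_2^2\ge(g/M)\,z^T\{I-v^*(v^*)^T\}z.$$
Since $\|v^*(v^*)^T-v_0v_0^T\|_2\le\sqrt3/2$, we obtain
$$K\succeq(g/M)\{I-v^*(v^*)^T+v_0v_0^T\}\succeq\frac g{8M}I.$$
The upper bound on $K$ follows from $|\lambda_1|\le M^2$. This proves (a).

For (b), Lemma 2 gives $|z^TE_Az|+|z^TE_Bz|\le Cgr$, while $z^TBz\ge1/(4M)$. For small $r$, the quotient $\hat Q(z)$ is therefore within $Cgr$ of $z^TAz/z^TBz$. Since $Hu=0$ and $0\preceq H\preceq K$,
$$0\le\lambda_1-\frac{z^TAz}{z^TBz}=\frac{(z-u)^TH(z-u)}{z^TBz}\le4M\|z-u\|_K^2.\qquad\square$$

## Appendix E: Proof of Proposition 2

In (6), take
$$g_0=g,\qquad\theta_1=\sigma/2,\qquad|T|=\lfloor R\theta_1^{-q}/24\rfloor,\qquad|S|=|U|=1,\qquad\theta_2^2=\frac g{3|T|}.$$
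When $\psi$ is small, so is $\sigma$, and hence $|T|\ge R\theta_1^{-q}/48$. It follows that $\psi/96\le\epsilon_1/g\le\psi/24$ and $\epsilon_2=g/3$. The construction fits in dimension $d$ because $|T|=4\epsilon_1/\sigma^2\le d/3$.

Let $A_1=\Sigma$. Lemma 1 gives $\|v^*\|_q^q\le2+R/8\le R$, so $(A_1,I)\in\mathcal P(q,R,g)$. It also gives $c\psi\le L(e_1,v^*)\le\psi$.

Let $A_0$ be obtained from $A_1$ by setting the off-diagonal entries of the first row and column to zero. By the submatrix bound in Lemma 1, $(A_0,I)\in\mathcal P(q,R,g)$, with leading eigenvector $e_1$. Finally,
$$A_1-A_0=\sqrt3\,\theta_1(e_11_T^T+1_Te_1^T),$$
so $\rho(A_1-A_0,k)\le\sqrt3\,\theta_1\sqrt k\le\sigma\sqrt k$ for every $k$. $\square$
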